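# Fitting noisy data with the fewest boxes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nearest-box classifier gives a point the category of the closest of $B$ axis-parallel boxes. We ask how many boxes are needed to fit a noisy sample exactly, and whether an exact fit with the fewest boxes generalizes. In dimension at least three, for any distribution with a bounded density, the least number of boxes that fit $m$ noisy examples has order $\rho m/\log\log m$, where $\rho$ is the conditional entropy of the label. Existing error bounds are vacuous at this size. We prove a margin-free bound in which the complexity is $B\log\log B$. It follows that every smallest exact fit has asymptotic error $O(\rho)$, and that in the presence of noise every such fit stays away from the Bayes classifier. It also follows that a sublinear number of boxes does not suffice for uniform convergence of sample errors, although it does in the plane.

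*Keywords:* Multi-category classification, box clustering, generalization error, tempered overfitting.

## 1. Nearest-box classifiers that fit the sample

Felici *et al.* [10] proposed classifying a point by the nearest of a collection of labeled boxes. They choose among such classifiers by examining the Pareto frontier of sample error against the number $B$ of boxes. Anthony and Ratsaby [3] bounded the generalization error of these classifiers in terms of $B$ and the margin $\gamma$ achieved on the sample (see also [4]). They observed that their bound requires $B$ to be sublinear in the sample size $m$.

This paper concerns the end of the frontier at which the sample error is zero. If the labels are noisy, how many boxes are needed there, and how good is the resulting classifier? For fixed dimension and number of categories, the bound in [3] has order $B\log(1/\gamma)/m$. Noise puts differently labeled points at distance $O(m^{-1/n})$ in dimension $n$, so an exact fit has $\log(1/\gamma)$ at least of order $\log m$. Counting parameters gives $B\log B/m$ instead, and is no better. (For the corresponding distribution-free theory of nearest-prototype rules, see [1, 12].)

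We show that when $n\ge3$ and the data have a bounded density, an exact fit of noisy labels takes of order $m/\log\log m$ boxes. Both of these bounds then tend to infinity. We prove a bound of order $B\log\log B/m$ in this range, and the two iterated logarithms cancel. For example, if binary labels are flipped independently with probability $\eta<1/2$, then every exact fit with the fewest boxes has asymptotic error between $\eta+(1-2\eta)\eta^K$ and $K\eta\log(1/\eta)$, where $K$ depends only on $n$.

Such behavior is called *tempered* overfitting in [14]. The classical example is the nearest-neighbor rule, whose limiting error is $2\eta(1-\eta)$ [9]. The closest results to ours are those of Manoj and Srebro [15] on shortest programs and of Harel *et al.* [13] on smallest networks with binary weights. We follow their plan of comparing the cost of storing the noise with a bound on capacity. Our method of storing the noise adapts an argument of Chen *et al.* [8] and Pach and Tardos [16] about rectangles and random points. An iterated logarithm also occurs in the upper bounds for $\epsilon$-nets in [5]. The main new ingredient is the capacity bound, and in particular Lemma 2.2.

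We now fix notation. Let $X=[0,1]^n$ and $[C]=\{1,\dots,C\}$, where $C\ge2$, and let $d$ be the Manhattan metric. A *box* is a set $\{x:u\le x\le v\}$ with $u,v\in X$ and $u\le v$, inequalities between vectors being coordinatewise. Take at most $B$ boxes, each with a category in $[C]$, such that boxes of different categories are disjoint. Let $S_k$ be the union of those of category $k$. The associated classifier has $h(x)=k$ if $k$ is the unique minimizer of $d(x,S_k)$, and $h(x)=0$ if there is a tie. We write $H_B$ for the set of these classifiers.

A sample $\mathbf z$ consists of $m$ independent examples $(x_i,y_i)$ from a distribution $P$ on $X\times[C]$. We put $\mathrm{er}_P(h)=P(h(x)\ne y)$, and write $E_{\mathbf z}(h)$ for the corresponding proportion of the sample. Thus ties count as errors, as in [3].

Logarithms are natural, and $|A|$ is the volume of $A$. Throughout, $K$ denotes a constant depending only on $n$, whose value may change from line to line. "With high probability" means with probability tending to $1$ as $m\to\infty$, for fixed $P$.

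## 2. Generalization error bounds without a margin

### 2.1. Distributions with a bounded density

Our first result holds in every dimension and makes no assumption about the labels.

**Theorem 2.1.** *Let $\delta\in(0,1)$, and suppose the marginal of $P$ on $X$ has density at most $\Lambda$. Put*
$$\Gamma=\frac Km\left(B\log\log(eB)+B\log\frac{C\Lambda m}{B}+\log\frac1\delta\right).$$
*With probability at least $1-\delta$, for all $B\le m$ and all $h\in H_B$,*
$$\mathrm{er}_P(h)\le E_{\mathbf z}(h)+\sqrt\Gamma,$$
*and $\mathrm{er}_P(h)\le\Gamma$ if $E_{\mathbf z}(h)=0$.*

### 2.2. Proof of Theorem 2.1

Fix $B$ and $\epsilon\in(0,1]$, and put
$$t=2\log(eB)/\epsilon .$$
Up to a small relative error, there are only $Bt^K$ boxes of volume about $1/B$, so there are only $t^{KB}$ unordered collections of $B$ of them. The difficulty is that the regions which define a nearest-box classifier can be large, with only a sliver of each exposed. We first show that they can be trimmed.

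For a list of boxes $R_1,R_2,\dots$, call $A_j=R_j\setminus\bigcup_{i<j}R_i$ the $j$th *cell*. No disjointness is assumed of the $R_j$.

**Lemma 2.2.** *There is a family $\mathcal W$ of at most $t^{KB}$ subsets of $X$, each of volume at most $\epsilon$, with the following property. For every list of at most $B$ boxes there is $W\in\mathcal W$ such that each $A_j\setminus W$ can be covered by at most $K$ boxes contained in $R_j$, and the total volume of all the covering boxes is at most $t^K$.*

**Proof:** *Step 1: shapes.* Let $\tau=1/\lceil12nB/\epsilon\rceil$, and cut $X$ in each coordinate direction into slabs of width $\tau$. The points at distance less than $\tau$ from a facet hyperplane of some $R_j$ lie in a union $W_0$ of at most $6nB$ slabs. We have $|W_0|\le\epsilon/2$. Since there are $n/\tau$ slabs in all, there are at most $t^{KB}$ possibilities for $W_0$.

Assign each $x\in A_j\setminus W_0$ to a corner of $R_j$ that is nearest to it in every coordinate. We treat the $2^n$ kinds of corner separately. By reflection, it is enough to consider points assigned to the upper corner $p_j$.

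The *shape* of such a point is the vector $a$, whose entries are powers of $2/3$, such that
$$a_i\le p_{j,i}-x_i<\tfrac32a_i\qquad(1\le i\le n).$$
Each $a_i$ lies between $2\tau/3$ and $1/2$, so the number $N$ of possible shapes is at most $t^K$. Let $\mathcal A_j$ be the set of shapes occurring in $A_j$. If $a\in\mathcal A_j$, the $i$th side of $R_j$ has length at least $2a_i$. Write $v(a)=\prod_i a_i$, and let $a\vee c$ be the coordinatewise maximum.

We claim that
$$\text{if } j\ne j' \text{ and } a,c\in\mathcal A_j\cap\mathcal A_{j'},\text{ then } -\tfrac a2\le p_{j'}-p_j\le\tfrac c2 \text{ is impossible.}\tag{1}$$
Otherwise, take $x\in A_j$ of shape $a$ and $x'\in A_{j'}$ of shape $c$. Both $p_{j'}-x$ and $p_j-x'$ lie between $0$ and $2(a\vee c)$. Hence $x\in R_{j'}$ and $x'\in R_j$. But the later of the two cells is disjoint from the earlier box, so this is a contradiction.

Taking $c=a$ in (1), the corners $p_j$ with $a\in\mathcal A_j$ lie in distinct cells of a grid with sides $a_i/2$. There are therefore at most $3^n/v(a)$ of them. Let $v_j$ be the largest $v(a)$ with $a\in\mathcal A_j$, or $0$ if there is none. Then
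$$\sum_jv_j\le3^nN.\tag{2}$$

*Step 2: discarding intermediate shapes.* Define
$$T=\lceil2n16^nN^3/\epsilon\rceil,\qquad T_0=1,\qquad T_{l+1}=T\,T_l^n .$$
Note that $T_{n+2}\le t^K$. Call a triple of shapes $(a,b,c)$ *spread* if $v(a\vee c)\ge T_{n+2}/B$ and there are $l\in\{0,\dots,n\}$ and a nonempty $J\subseteq[n]$ such that:

- $\max(a_i,c_i)\ge T_{l+1}b_i$ for $i\in J$;
- $a_i,b_i,c_i$ are within a factor $T_l$ of one another for $i\notin J$.

Fix $l$ and $J$ for each spread triple, independently of the list.

Consider one such triple, and put $q=T_{l+1}$. Let $w_i=\max(a_i,c_i)/2$ for $i\in J$, and $w_i=\min(a_i,c_i)/2$ otherwise. The half-open cells of the grid with sides $w_i$ that meet $X$ will be called *blocks*. Their total volume is at most $2^n$. Cut each block into $q$ equal parts in each direction of $J$, and call the parts *tiles*. A tile has volume at least
$$v(a\vee c)/(2q)^n\ge T/(2^nB),$$
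so there are at most $4^nB/T$ tiles.

Mark a tile if it contains some $p_j$ with $a,c\in\mathcal A_j$. The tiles of a block form an array $[q]^J$. Partition this array into diagonals, in the direction whose $i$th entry is $1$ if $c_i\ge a_i$ and $-1$ otherwise. There are at most $nq^{\#J-1}$ diagonals. By (1), each has at most one marked tile. The marked tiles therefore have total volume at most $2^nn/q$.

Suppose $a,c\in\mathcal A_j$, and let $x\in A_j$ have shape $b$. In every coordinate, $x$ lies below $p_j$ by less than $3T_l$ tile sides. All such points, over all $j$, are thus covered by tiles of total volume at most
$$(4T_l)^n\,2^nn/q=n8^n/T.$$

Let $W$ consist of $W_0$ together with the parts in $X$ of these covering tiles, for all spread triples and all kinds of corner. The choice of $T$ gives $|W|\le\epsilon$. The added tiles are chosen from a collection that does not depend on the list and has at most $2^nN^3\cdot4^nB/T\le B$ members. So there are at most $t^{KB}$ possibilities for $W$.

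*Step 3: covering what remains.* Fix $j$ and a kind of corner. By construction, the shapes occurring in $A_j\setminus W$ include no spread triple. Put $V=T_{n+2}(v_j+1/B)$, and associate with each such shape the simplex
$$\Delta(a)=\Big\{z\in\mathbb R^n: z_i\ge\log a_i\text{ for all }i,\ \ \sum_iz_i=\log V\Big\}.$$
These simplices are positive homothets of one another. Moreover, $\Delta(a)$ and $\Delta(c)$ are disjoint exactly when $v(a\vee c)>V$.

We show that at most $K$ of them can be pairwise disjoint. Order a pairwise disjoint family arbitrarily. Color each pair $(a,b)$, with $a$ earlier, by recording for each $i$ whether $a_i\le b_i$, and which of the intervals
$$[T_0,T_1),\ \dots,\ [T_n,T_{n+1}),\ [T_{n+1},\infty)$$
contains $\max(a_i/b_i,b_i/a_i)$. The number of colors depends only on $n$. If the family is large enough, Ramsey's theorem gives three shapes $a,b,c$, in that order, whose three pairs have the same color.

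One of the $n+1$ bounded intervals, say $[T_l,T_{l+1})$, is used by no coordinate. Let $J$ be the set of coordinates with ratios at least $T_{l+1}$. For $i\in J$, the sequence $a_i,b_i,c_i$ is monotone, so $\max(a_i,c_i)\ge T_{l+1}b_i$. For $i\notin J$, all ratios are less than $T_l$. The set $J$ is nonempty, since otherwise $v(a\vee c)\le T_l^nv_j\le V$. Finally, $v(a\vee c)>V\ge T_{n+2}/B$. So the triple is spread, a contradiction.

A standard argument (see [11]) now gives $K$ points such that every simplex contains one of them. Take a smallest simplex $\Delta$. Every simplex meeting $\Delta$ contains a translate of $\Delta$ that meets $\Delta$. All such translates can be pierced by $K$ points, because $\Delta-\Delta$ can be covered by $K$ translates of $-\Delta$. Remove the simplices meeting $\Delta$ and repeat. The selected simplices are pairwise disjoint, so there are at most $K$ rounds.

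For each piercing point $z$, take the box
$$\{x\in R_j:p_{j,i}-x_i\le\tfrac32e^{z_i}\text{ for all }i\}.$$
It has volume at most $(3/2)^nV$, and it contains the points of $A_j$ of shape $a$ whenever $z\in\Delta(a)$. By (2), these boxes have total volume at most $KT_{n+2}(3^nN+1)\le t^K$, over all $j$ and all kinds of corner. □

For a class $G$ of functions or sets, let $\Pi_G(m)$ be the largest number of its restrictions to $m$ points.

**Proposition 2.3.** *There is a class $G$ of functions from $X$ to $\{0,1,\dots,C,*\}$ such that:*

1. *each $g\in G$ takes the value $*$ on a set of volume at most $\epsilon$;*
2. *each $h\in H_B$ is represented by some $g\in G$, meaning that $g(x)\in\{h(x),*\}$ for all $x$;*
3. *$\Pi_G(m)\le\big(Ct(1+m/B)\big)^{KB}$ for all $m$.*

**Proof:** It is enough to obtain $K\epsilon$ in the first property. Let $h^-(x)$ and $h^+(x)$ be the least and greatest categories nearest to $x$. Together they determine $h(x)$. By symmetry, and at the cost of doubling the constants, it is enough to represent $h^-$.

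Let $I=\{x:u\le x\le v\}$ be one of the boxes of $h$, and let $s\in\{-1,0,1\}^n$. Let $R(I,s)$ be the box of points of $X$ with $x_i\le u_i$, with $u_i\le x_i\le v_i$, or with $x_i\ge v_i$, according as $s_i$ is $-1$, $0$ or $1$. On this box,
$$d(x,I)=s\cdot x+\omega(I,s)$$
for a constant $\omega(I,s)$. For each $s$, list the boxes $R(I,s)$ in increasing order of $\omega(I,s)$, breaking ties by increasing category.

Apply Lemma 2.2 to these $3^n$ lists, and let $W$ be the union of the exceptional sets. We obtain at most $r=\lceil KB\rceil$ covering boxes $Q$. Each inherits a vector $s_Q$, a constant $\omega_Q$ and a category $k_Q$. For $x\notin W$,
$$h^-(x)\text{ is the least }k_Q\text{ among those }Q\ni x\text{ that minimize }s_Q\cdot x+\omega_Q.\tag{3}$$
Indeed, each of these values is the distance from $x$ to a box of category $k_Q$. Conversely, let $I$ be a nearest box of least category, with $x\in R(I,s)$. The first member of list $s$ containing $x$ gives the same distance and category, and one of its covering boxes contains $x$.

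Next we round the boxes. Enlarge each $Q$ to a box $\tilde Q\subseteq X$ of volume $\max(|Q|,1/B)$. The total volume of the $\tilde Q$ is at most a fixed number $\Sigma=t^K$. Put $M=\lceil2\Sigma/\epsilon\rceil$. If $\tilde Q$ has sides $\ell_i$, take the half-open grid whose $i$th side is the power of two in $[\ell_i/M,2\ell_i/M)$. Let $Q^+$ be the union of the grid cells meeting $Q$, and obtain $Q^-$ by deleting the outer layer of cells. Then $Q^+$ has at most $M+1$ cells along each side, and
$$Q^-\subseteq Q\subseteq Q^+,\qquad |Q^+\setminus Q^-|\le K|\tilde Q|/M .$$

A grid cell has volume at least $1/(BM^n)$. There are therefore at most $t^K$ choices of grid, $2^nBM^n$ choices of the first cell of $Q^+$, and $(M+1)^n$ choices of its dimensions. So the pair $(Q^-,Q^+)$ has at most $Bt^K$ possible values.

Set $g=*$ on $W$, on each $Q^+\setminus Q^-$, and at points lying in more than $M$ of the $Q^-$. The last set has volume at most $\Sigma/M$, so the total volume is at most $K\epsilon$. Elsewhere define $g$ by (3), with $Q^-$ in place of $Q$. Then $g$ represents $h^-$.

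The *frame* of $g$ consists of $W$ and the multiset of quadruples $(Q^-,Q^+,s_Q,k_Q)$. There are $\binom{L+r}{r}\le(e(1+L/r))^r$ multisets of at most $r$ objects of $L$ types. Hence there are at most $(Ct)^{KB}$ frames. Let $G$ consist of the functions obtained from the frames that occur, with arbitrary real constants $\omega_Q$.

For a fixed frame, the values of $g$ at $m$ points are determined by the signs of at most $mM^2$ affine functions of the $\omega_Q$. The number of sign vectors of $L$ affine functions on $\mathbb R^r$ is at most $\sum_{i\le r}2^i\binom Li\le(2e(1+L/r))^r$. The third property follows. □

To finish, we use two standard inequalities [2, 7, 18] for a class $\mathcal F$ of events.

- The probability that some $F\in\mathcal F$ has sample frequency differing from $P(F)$ by at least $u$ is at most $4\Pi_{\mathcal F}(2m)e^{-u^2m/8}$.
- If $um\ge8$, the probability that some $F\in\mathcal F$ with $P(F)\ge u$ contains no sample point is at most $2\Pi_{\mathcal F}(2m)2^{-um/2}$.

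(The class $G$ is a finite union of semialgebraic families, so there is no difficulty with measurability.)

For each $B\le m$, take $\epsilon=B/(\Lambda m)$, and apply both inequalities to the sets
$$F_g=\{(x,y):g(x)\notin\{y,*\}\},$$
each with failure probability $\delta2^{-B-1}$. If $g$ represents $h$, the sample frequency of $F_g$ is at most $E_{\mathbf z}(h)$, and $\mathrm{er}_P(h)\le P(F_g)+B/m$. Substituting the bound on $\Pi_G(2m)$ and summing the failure probabilities proves Theorem 2.1.

### 2.3. Exact fits with the fewest boxes

**Definition 2.4.** *Let $B^*(\mathbf z)$ be the least $B$ for which some $h\in H_B$ has $E_{\mathbf z}(h)=0$. Any such $h\in H_{B^*(\mathbf z)}$ is a* smallest exact fit *of $\mathbf z$.*

Let $h^*$ be a Bayes classifier for $P$. Define the Bayes error and the conditional entropy by
$$\eta=\mathrm{er}_P(h^*),\qquad \rho=\mathbb E\big[-\log P(y\mid x)\big].$$
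Since $-\log p\ge1-p$, we have $\rho\ge\eta$. Both vanish when the label is a function of $x$.

**Theorem 2.5.** *Let $n\ge3$, and suppose the marginal of $P$ on $X$ has a bounded density. For every $\zeta>0$, the following hold with high probability.*

*(a)* $\displaystyle\frac\rho K\cdot\frac m{\log\log m}\le B^*(\mathbf z)\le(K\rho+\zeta)\frac m{\log\log m}$.

*(b) Every smallest exact fit $h$ has $\mathrm{er}_P(h)\le K\rho+\zeta$.*

*(c) If $\eta>0$, every smallest exact fit $h$ has $P(h(x)\ne h^*(x))\ge\eta\,e^{-K\rho/\eta}$.*

The constant $K$ depends neither on $C$ nor on the density, and nothing beyond measurability is assumed of $h^*$. In particular, smallest exact fits are consistent for every noiseless problem with a bounded density.

Suppose instead that $C=2$ and that labels are flipped independently with probability $\eta\in(0,1/2)$. Then $\rho\le\eta\log(e/\eta)$, so with high probability every smallest exact fit satisfies
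$$\eta+(1-2\eta)\eta^K\le\mathrm{er}_P(h)\le K\eta\log(1/\eta).$$

We also obtain the exact growth rate of $B$ at which the sample error ceases to be reliable.

**Corollary 2.6.** *Under the assumptions of Theorem 2.5, suppose $\eta>0$. Then $\sup_{h\in H_{B_m}}(\mathrm{er}_P(h)-E_{\mathbf z}(h))$ tends to $0$ in probability if and only if $B_m=o(m/\log\log m)$.*

### 2.4. Proof of Theorem 2.5

Write $\mu=m/\log\log m$. The first lemma uses the method of exposing digits from [8, 16]. We give the proof because we need the dependence on the size of the subset. A union of rectangles *cuts out* $A$ from $V$ if its intersection with $V$ is $A$.

**Lemma 2.7.** *Fix $0<\alpha\le w$. Make $m$ independent, identically distributed trials, each yielding either nothing or a point of a given square. Suppose the resulting measure on the square is at most $w$ times the uniform probability measure. Let $V$ be the set of points obtained. With high probability, every subset of at most $2\alpha m$ points can be cut out from $V$ by at most $K\alpha\log(ew/\alpha)\,\mu$ axis-parallel rectangles.*

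**Proof:** By rejection sampling, $V$ can be coupled so that, with high probability, it is contained in a set of $N=\lceil2wm\rceil$ independent uniform points. So we may take $V$ to be such a set, in the unit square. Put $\ell=\log\log N$. For $N/\ell^2\le a\le N$, let
$$L=\lfloor N/a\rfloor+1,\qquad k=k(a)=\left\lfloor\frac{\ell}{2\log(256L)}\right\rfloor .$$
For large $N$, we have $k\ge1$ and $1/k(a)\le K\log(eN/a)/\ell$. We claim that, with high probability, every set of $a\ge N/\ell^2$ points has a subset of size $k(a)$ that is cut out from $V$ by one rectangle.

Fix a set $A$ of $a$ indices, and condition on all the second coordinates. Expose the first coordinates one base-$L$ digit at a time. After $r$ digits, the points have been divided among $L^r$ columns. Suppose $L^r\le\sqrt N$. Order each column by height, and form as many disjoint runs of consecutive points as possible, each with exactly $k$ members of $A$. There are at least $a/k-\sqrt N\ge a/(2k)$ runs. At most $a/(4k)$ of them have more than $4kL$ points. Call the others short.

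A short run *succeeds* if the next digit is $0$ for precisely those of its points that belong to $A$. A successful run provides the required rectangle. Given the earlier digits, the short runs succeed independently, each with probability at least
$$L^{-k}(1-1/L)^{4kL}\ge(256L)^{-k}\ge(\log N)^{-1/2}.$$
There are at least $\log N/(2\log L)$ rounds. For large $N$, the probability of no success is therefore at most
$$\exp\left(-\frac a{4k}\cdot\frac{(\log N)^{1/2}}{2\log L}\right)\le4^{-N}.$$
A union bound over $A$ proves the claim.

Given a subset, apply the claim repeatedly to its uncovered part, and cover the last $N/\ell^2$ or fewer points singly. The number of rectangles is at most
$$\frac N{\ell^2}+\frac K\ell\sum_{1\le a\le2\alpha m}\log\frac{eN}a ,$$
which is at most $K\alpha\log(ew/\alpha)\,\mu$ for large $m$. □

**The upper bound in (a).** Let $f\le\Lambda$ be the density. Divide $X$ into congruent dyadic cubes $D$, and let $\bar f$ be the average of $f$ on each cube. Let $p_{D,k}$ be the conditional probability of category $k$ in $D$, and let $k_D$ maximize it. (Choose these arbitrarily if $P(D)=0$.) Put
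$$\xi_D=\int_D(f-\bar f)^+,\qquad \xi=\sum_D\xi_D,\qquad\rho'=\sum_DP(D)\sum_kp_{D,k}\log(1/p_{D,k}).$$
By martingale convergence, $\xi\to0$ and $\rho'\to\rho$ as the cubes shrink. The cubes will be small, but fixed as $m\to\infty$.

Independently declare each sample point $x$ to be *surplus* with probability $(1-\bar f(x)/f(x))^+$. The other points then have density at most $\bar f$. For each $D$, project the sample points in $D$ onto the first two coordinates, and form a list of labeled rectangles in three parts.

(i) For each $k$, take rectangles labeled $k$ that cut out the surplus points of category $k$ from all the points in $D$. Lemma 2.7 applies with $w=\Lambda|D|$ and $\alpha=\xi_D$.

(ii) For each $k\ne k_D$, take rectangles labeled $k$ that cut out the non-surplus points of category $k$ from the non-surplus points in $D$. Lemma 2.7 applies with $w=P(D)$ and $\alpha=P(D)p_{D,k}$.

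(iii) End with the whole projection of $D$, labeled $k_D$.

If $\alpha=0$, there is almost surely nothing to cover. Otherwise the relevant set has at most $2\alpha m$ points with high probability. For each sample point in $D$, the first rectangle containing its projection has the correct label.

By concavity, part (i) uses at most $KC\xi\log(e\Lambda/\xi)\,\mu$ rectangles over all cubes. Since $p_{D,k}\le1/2$ for $k\ne k_D$, part (ii) uses at most $K\rho'\mu$. Part (iii) uses a bounded number.

We now turn the lists into a nearest-box classifier. Number all the rectangles $1,\dots,b$, preserving the order within each list. If rectangle $i$ belongs to $D$, let $F_i$ be the box of points of $D$ that project into it. Let $c_D$ be the last coordinate of the center of $D$. For small $\theta>0$, take the two flat boxes
$$F_i\cap\{x_n=c_D\pm(b+1-i)\theta\},$$
with the label of rectangle $i$. This is where we use $n\ge3$. The $2b$ boxes lie at different heights, so they are disjoint.

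Almost surely, each sample point $x$ is interior to its cube $D$ and has $x_n\ne c_D$. As $\theta\to0$, its distance to each box tends to a limit of at least $|x_n-c_D|$. Equality holds exactly for the boxes coming from an $F_i$ that contains $x$. Their distances are $|x_n-c_D|\pm(b+1-i)\theta$. So for small $\theta$ the nearest box comes from the least such $i$, and the sample is fitted exactly. Taking the cubes small enough gives $2b\le(K\rho+\zeta)\mu$.

For the remaining parts, we need a form of symmetrization with a long second sample.

**Lemma 2.8.** *Let $\mathcal F$ be a class of sets, each of probability at most $q$, and suppose $0<9q\le\beta\le1$. The probability that some $F\in\mathcal F$ contains at least $\beta m$ sample points is at most*
$$2\,\Pi_{\mathcal F}(\lceil m/q\rceil)\,(9q/\beta)^{\beta m}.$$

**Proof:** Extend the sample to $m'=\lceil m/q\rceil$ points. Suppose $F$ contains at least $\beta m$ of the first $m$. By Markov's inequality, with conditional probability at least $1/2$ it contains at most $2m$ of the new points, and so at most $3m$ in all.

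Now permute the $m'$ points at random, and put $r=\lceil\beta m\rceil$. A given set of at most $3m$ of them has at least $r$ members in the first $m$ positions with probability at most
$$\binom{3m}r(m/m')^r\le(9q/\beta)^{\beta m}.$$
Sum over the restrictions of $\mathcal F$ to the $m'$ points. □

Proposition 2.3 has the following consequence. There is $K_1$, depending only on $n$, such that for fixed $\lambda,\epsilon,q>0$ and $B=\lfloor\lambda\mu\rfloor$,
$$\Pi_G(\lceil m/q\rceil)\le e^{K_1\lambda m}\quad\text{for all large }m.\tag{4}$$
Indeed, $\log t=\log\log m+O(1)$, and the other factors contribute only $O(\log\log\log m)$ to the logarithm per box.

**The lower bound in (a).** Suppose $\rho>0$. Put $\lambda=\rho/(4K_1)$, $B=\lfloor\lambda\mu\rfloor$ and $\beta=\rho/(4\log C)$. Choose $q$ so that $e^{K_1\lambda}(9q/\beta)^\beta<1$, and let $\epsilon=q/\Lambda$. By Lemma 2.8 and (4), with high probability every $g\in G$ takes the value $*$ at fewer than $\beta m$ sample points. In that case, the number of sequences in $[C]^m$ that $H_B$ produces on $x_1,\dots,x_m$ is at most
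$$e^{K_1\lambda m}C^{\beta m}=e^{\rho m/2}.$$

By the law of large numbers, with high probability $\prod_iP(y_i\mid x_i)\le e^{-3\rho m/4}$. Conditioning on the $x_i$, the probability that both events occur and some $h\in H_B$ fits the sample is at most $e^{-\rho m/4}$. Hence $B^*(\mathbf z)>\lambda\mu$ with high probability.

**Part (b).** By (a), with high probability every smallest exact fit lies in $H_B$, where $B=\lfloor\lambda\mu\rfloor$ and $\lambda=K\rho+\zeta$. Theorem 2.1, with $\delta=1/m$, bounds its error by $(K+o(1))\lambda$. As $\zeta$ is arbitrary, (b) follows.

**Part (c).** Now $\rho>0$, so we may take $\lambda=K\rho$ in the preceding paragraph. Put
$$\beta=\eta/2,\qquad q=(\beta/9)\,e^{-2K_1\lambda/\beta},\qquad\epsilon=q/(2\Lambda).$$
With high probability, at least $\beta m$ examples have $y_i\ne h^*(x_i)$. Suppose a smallest exact fit $h\in H_B$ has $P(h\ne h^*)\le q/2$, and let $g$ represent it. The set $\{x:g(x)\ne h^*(x)\}$ has probability at most $q$ and contains all these $x_i$. By Lemma 2.8 and (4), the probability that such a set exists is at most $2e^{-K_1\lambda m}$. Finally, $q/2\ge\eta e^{-K\rho/\eta}$, because $\rho\ge\eta$. This completes the proof of Theorem 2.5.

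**Proof of Corollary 2.6:** Sufficiency follows from Theorem 2.1. For necessity, suppose $B_m\ge\lambda\mu$ infinitely often, where $\lambda>0$. We modify the construction for (a).

Fix $\xi\in(0,\eta)$ so small that $KC\xi\log(e\Lambda/\xi)<\lambda/4$. Take the cubes so small that the rule assigning $k_D$ throughout each $D$ has error $\eta'<\eta+\xi/2$. This time, declare each point misclassified by that rule to be surplus with probability $\xi/\eta'$, let $\xi_D$ be the resulting surplus mass in $D$, and omit part (ii) of the lists.

With high probability, the resulting classifier has at most $\lambda\mu$ boxes and sample error $\eta'-\xi+o(1)<\eta-\xi/2$. Its true error is at least $\eta$. □

### 2.5. Classifiers in the plane

The construction above uses a third coordinate to let rectangles of different categories overlap in projection. The next result shows that the assumption $n\ge3$ is necessary.

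**Theorem 2.9.** *If $n\le2$, then $\Pi_{H_B}(m)\le\big(C(1+m/B)\big)^{KB}$.*

By the inequalities quoted in Section 2.2, $B=o(m)$ therefore suffices for uniform convergence in the plane, under every distribution. Consequently, if $\eta>0$, an exact fit needs a number of boxes at least proportional to $m$, with high probability.

### 2.6. Proof of Theorem 2.9

We may assume $n=2$. Fix $m$ points. As before, it is enough to count the restrictions of $h^-$. Enlarge the boxes slightly and generically in $\mathbb R^2$, enlarging those of smaller category by much more. The categories remain disjoint, and the new classifier $h$ agrees with the old $h^-$ at the $m$ points. The lines containing the sides of the boxes are now distinct and miss these points.

Let $U$ be the union of the boxes. Call a component of its complement *mixed* if its boundary meets at least two categories. The nearest points of $U$ to a point outside it lie on the boundary of that point's component. So outside the mixed components there are no ties, and $h$ is locally constant.

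The boundary of $U$ consists of disjoint simple polygons, each belonging to one category. A mixed component is bounded by at least two of them, and all but at most one of these are outer boundaries of components of $U$. Hence at most $2B$ polygons bound mixed components. On each polygon, the numbers of convex and reflex corners of $U$ differ by four, and each convex corner is a corner of a box. These polygons therefore have $O(B)$ sides in all.

We form six subdivisions of a large square, each by $O(B)$ non-crossing axis-parallel segments.

- The first consists of the polygons, together with horizontal segments drawn from their corners across the adjacent mixed components. The second uses vertical segments instead.
- The other four consist of the cells of the lists of quadrants $R(I,s)$, for $s\in\{-1,1\}^2$, ordered as in Proposition 2.3. Each quadrant adds at most two segments, since a boundary ray that enters an earlier quadrant never leaves it.

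For $x$ in a mixed component, some nearest box is either the first box met by one of the four axis-parallel rays from $x$, or the box supplying the first quadrant containing $x$ in one of the four lists. At each of our points, therefore, $h$ is either a category attached to its region in the first subdivision, or is found by comparing at most eight labeled affine functions attached to its six regions.

Paterson and Yao [17] proved that any $N$ non-crossing axis-parallel segments in the plane admit a recursive partition by axis-parallel cuts into $O(N)$ rectangles whose interiors avoid the segments. Apply this to each subdivision. The assignment of the $m$ points to the leaves is determined by the tree, the directions of the cuts and the number of points in each leaf. So there are at most $(2(1+m/B))^{KB}$ possibilities for the six assignments.

There are at most $C^{KB}$ ways to attach categories and gradients to the leaves. The classification is then determined by the signs of at most $28m$ affine functions of $O(B)$ constant terms. Counting sign vectors as in Proposition 2.3 proves the theorem.

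## 3. Conclusions

For data with a bounded density in three or more dimensions, each box of a nearest-box classifier can store of order $\log\log m$ bits of label information, and no more. This determines, up to constants, the number of boxes in a smallest exact fit. It also shows that such a fit overfits in a tempered way. Lemma 2.2 concerns arbitrary decision lists of boxes, and may be useful for other rule-based classifiers.

The results are asymptotic, and the constants from Ramsey's theorem are large. We have not determined the limiting error of a smallest exact fit. In particular, we do not know whether it equals the nearest-neighbor value $2\eta(1-\eta)$ under independent label flips.

Our construction also classifies entirely by proximity, since its boxes contain no sample points. The boxes produced by agglomerative clustering [10], and the patterns of the logical analysis of data [6], do contain the points they explain. Theorem 2.1 applies to nearest-box classifiers built in this way, but it remains open how many boxes are needed in dimension at least three when they must cover the sample and keep different categories disjoint.
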